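# Universal versus In-Expectation Strategyproofness in Ex-ante Egalitarian Facility Location

Claude

*Autonomous unpublished manuscript*

## Abstract

A mechanism places one facility in $\mathbb R^d$ according to the reports of $n$ strategic agents. Its *ex-ante* egalitarian cost is the largest expected distance of an agent from the facility. Barak and Talgam-Cohen introduced this objective as the natural companion of strategyproofness in expectation, and gave a planar mechanism, Random Rotated Corner, with ratio $\approx1.5974$. That mechanism is in fact *universally* strategyproof: it stays truthful when its coins are revealed. We ask how far universal strategyproofness can go, and whether the weaker notion helps at all.

1. **Universal strategyproofness: The optimal ratio in every dimension.** As $n\to\infty$, the best ratio tends to $1$ in $\mathbb R$, to the ratio of Random Rotated Corner in $\mathbb R^2$, to an explicit constant $\approx1.9245$ in $\mathbb R^3$, and to $2$ for every $d\ge4$. If the facility must also lie in the convex hull of the reports, the limit is $2$ for every $d\ge2$.

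2. **Strategyproofness in expectation: A strict separation.** In $\mathbb R^2$ we give a mechanism that is strategyproof in expectation and has ratio at most $1.595$ for every $n$. It improves the best known upper bound, and for large $n$ it beats every universally strategyproof mechanism.

## 1 Introduction

In egalitarian facility location, agents report points of Euclidean space, and a mechanism tries to place a facility close to all of them without rewarding a lie. Following one fixed agent, a dictator, gives a $2$-approximation, and no deterministic strategyproof mechanism does better [1, 14].

Randomized mechanisms are usually judged *ex post*, by the expected maximum distance. Barak and Talgam-Cohen [2] proposed judging them *ex ante*, by the maximum expected distance. They obtained ratio $1$ on the line and ratio $\approx1.5974$ in the plane. They also proved lower bounds of $1.09$ in the plane and $2-O(1/\sqrt d)$ in high dimension.

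**Universal versus in-expectation guarantees.** The motivation in [2] is that an agent who decides whether to lie by her expected cost should also be served according to her expected cost. Yet the two upper bounds above do not need agents to reason in this way.

**Example 1.** Random Rotated Corner (RRC) draws random axes and returns a random corner of the reports' bounding box. Once the axes and the corner are fixed, it returns a coordinate-wise maximum in some orthonormal basis. This rule is strategyproof, as the corner-by-corner comparison in [2] shows. So RRC is truthful even for agents who see its coins, whatever their attitude to risk.

This raises two questions.

**Question 1.** What is the best ex-ante ratio of a universally strategyproof mechanism, and in which dimensions is it below $2$?

**Question 2.** Can strategyproofness in expectation achieve a better ex-ante ratio?

We answer the first question in every dimension, for guarantees that hold for all $n$. We answer the second affirmatively in the plane.

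### 1.1 Our results

Let $e$ be uniform on the unit sphere of $\mathbb R^d$, and define
$$\gamma_{d,k}:=\mathbb E\sqrt{\sum_{i\le k}(1-e_i)^2+4\sum_{i>k}e_i^2},\qquad \gamma_d:=\min_{0\le k\le d}\gamma_{d,k}.$$
We prove that $\gamma_d$ is the best ratio that universally strategyproof mechanisms can guarantee for all $n$ (Theorems 2 and 7).

| Dimension | Lower bound in [2] | Upper bound in [2] | Universal optimum | New upper bound in expectation |
|---|---|---|---|---|
| $1$ | $1$ | $1$ | $1$ | |
| $2$ | $1.09$ | $\gamma_2$ | $\gamma_2\approx1.5974$ | $1.595$ |
| $3$ | | $2$ | $\gamma_3\approx1.9245$ | $\gamma_3$ |
| $d\ge4$ | $2-O(1/\sqrt d)$ | $2$ | $2$ | |

*Table 1: Ex-ante ratios, in the worst case over $n$. The lower bounds of [2] apply to all mechanisms that are strategyproof in expectation.*

Thus RRC is optimal among universally strategyproof mechanisms, and dictatorship becomes optimal among them exactly at dimension four. RRC may leave the convex hull of the reports. We show that for $d\ge2$ and large $n$, every universally strategyproof mechanism that beats $2$ by a constant must do so (Corollary 6).

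We then design the Random Rotated Triangle mechanism, which is strategyproof in expectation and has ratio at most $1.595<\gamma_2$ (Theorem 9). The gain is small, but the exact value of the universal optimum turns it into a separation.

### 1.2 Further related work

**Egalitarian facility location.** Procaccia and Tennenholtz [14] showed that the optimal ex-post ratio on the line is $3/2$, attained by mixing the two extreme reports with their midpoint. Our triangle mechanism is a planar relative of theirs. Ex-post lower bounds in $\mathbb R^d$ appear in [2, 4, 5, 11], and the last three of [4, 2, 5, 11] tend to $2$ as $d\to\infty$. Gomes et al. [4] and Nguyen et al. [11] obtain ratio $\sqrt3$ for planar agents by lifting the facility into a third dimension. Our facility stays in the plane, but one ingredient of our lottery imitates a lifted point.

**Structure of deterministic mechanisms.** Anonymous strategyproof rules are described by generalized medians on the line [10] and, under continuity or unanimity, in the plane [7, 13]. Rules on the line that ignore multiplicities are closely related to target rules and false-name-proof rules [15, 16].

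The work closest to our lower bound is that of Jia [6]. He shows that the coordinate-wise median is asymptotically optimal among deterministic mechanisms for the utilitarian objective. He also proves that unanimous, anonymous, translation-equivariant strategyproof rules with bounded individual influence are coordinate-wise order statistics. Our Lemma 5 is a rigidity statement of the same kind. We prove it directly because our limit rules need not be unanimous or translation-equivariant, and they allow unbounded influence. We rely on a continuity theorem from [13, 6], stated below as Fact 1.

### 1.3 Paper organization

Sections 2 and 3 contain preliminaries and an overview. Section 4 proves the lower bound and Section 5 matches it. Section 6 gives the triangle mechanism, and Section 7 lists open problems. Calculations are deferred to the appendices.

## 2 Preliminaries

A profile is $P=(p_1,\dots,p_n)\in(\mathbb R^d)^n$, and $\mathrm{OPT}(P)$ is the radius of its minimum enclosing ball. A mechanism $M$ has *ratio at most $\alpha$* if $\mathbb E\|M(P)-p_i\|\le\alpha\,\mathrm{OPT}(P)$ for all $P$ and $i$. All ratios below are ex-ante.

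**Definition (Strategyproofness).** A mechanism is *strategyproof in expectation* if no agent can reduce her expected distance by misreporting. For a deterministic rule we simply say *strategyproof*. A mechanism is *universally strategyproof* if it draws a deterministic strategyproof rule $f$ independently of the reports and returns $f(P)$, which is a random variable for each $P$.

We assume no anonymity or invariance. A rule is *unanimous* if $f(x,\dots,x)=x$ for all $x$.

**Fact 1** ([13] for $d=2$, [6] for every $d$). *A deterministic strategyproof rule $f:(\mathbb R^d)^n\to\mathbb R^d$ with convex range is continuous. In particular, unanimous strategyproof rules are continuous.*

**Other notation.** We write $\Pi_C$ for projection onto a closed convex set $C$, and $A^*:=\{v:\langle v,a\rangle\ge0\ \forall a\in A\}$ for the dual cone. We abbreviate $S\cup\{x\}$ to $S\cup x$. The mean distance from a point of norm $r\le1$ to the unit circle is given by the classical series
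$$\Psi(r)=\sum_{j\ge0}\binom{1/2}{j}^2r^{2j},\qquad\Psi(1)=\frac4\pi .$$

## 3 Technical overview

**Lower bound via rare agents.** We keep most agents at the origin and move small random groups elsewhere. Each move increases the facility's squared distance from the origin by at least the square of its displacement. The expected distance is bounded, so at some group size, doubling the groups barely moves the facility. In the limit, the outcome depends only on the *set* of occupied points. Such a rule must take capped maxima in some orthonormal basis, and we test it on a small sphere through the origin.

**Upper bounds via partial corners.** The lower bound leaves $d+1$ candidate mechanisms: take the maximum in $k$ random orthogonal directions, and follow a dictator in the others. We show that the best candidate attains the lower bound.

**Separation via a balanced lottery.** We enclose the reports in a randomly oriented equilateral triangle and apply a fixed lottery scaled to it. An agent's cost is convex in the three side positions. So it suffices that an agent on a side is indifferent, to first order, to moving that side. Mass on the side midpoints is cheap but rewards pushing the side out, while mass on the vertices punishes it. A rotation-invariant correction makes the two effects cancel along the entire side.

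## 4 Lower bound for universally strategyproof mechanisms

**Theorem 2.** *For every $d\ge1$ and $\alpha<\gamma_d$ there is $n_0$ such that no universally strategyproof mechanism for $n\ge n_0$ agents in $\mathbb R^d$ has ratio at most $\alpha$.*

**A projection inequality.** We first strengthen the familiar fact that colocated agents cannot gain by deviating together [8].

**Lemma 3.** *Let $f$ be unanimous and strategyproof. If $P'$ differs from $P$ only in agents located at $x$ in $P$, then $\langle x-f(P),\,f(P')-f(P)\rangle\le0$.*

*Proof.* Fix all other reports, and let $O$ be the set of outcomes that the deviating group can produce. Let $g(x)$ be the outcome when the whole group reports $x$. Moving its members one at a time shows that $g(x)$ is a nearest point of $O$ to $x$, for every $x$. In particular, $O$ is closed.

If $a$ is any nearest point to $x$, it is the unique nearest point to every point of the segment $(x,a]$. By Fact 1, $g(x)=a$. Nearest points are therefore unique, so $O$ is convex by the Bunt–Motzkin theorem [9]. The claim is the usual inequality for $\Pi_O$. ∎

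For $x=0$, writing $y=f(P)$ and $y'=f(P')$, we get
$$\|y'-y\|^2\le\|y'\|^2-\|y\|^2.\tag{1}$$

**From profiles to sets.** A *set rule* is a map $F$ from finite subsets of $\mathbb R^d$ to $\mathbb R^d$ such that $F(\emptyset)=0$, $F(S\cup0)=F(S)$, and
$$\langle x-F(S\cup x),\ F(S\cup x')-F(S\cup x)\rangle\le0\quad\text{for all }S,x,x'.\tag{2}$$

**Lemma 4.** *Suppose that universally strategyproof mechanisms of ratio at most $\alpha<\infty$ exist for arbitrarily large $n$. Then there is a random set rule $F$ with*
$$\mathbb E\|F(S)-x\|\le\alpha\,\mathrm{OPT}(S\cup0)\quad\text{for all finite }S\text{ and all }x\in S.\tag{3}$$

*Proof.* Fix a nonempty finite $X\subset\mathbb Q^d\setminus\{0\}$, with largest norm $\rho$, and an integer $J\ge1$. Take such a mechanism $f$ for $n>2^J|X|$ agents. Almost surely $f(x,\dots,x)=x$ for all rational $x$. Since $f(x,\dots,x)$ is always a nearest point of the range to $x$, the rule $f$ is almost surely unanimous.

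*Choosing a group size.* For $S\subseteq X$ and $m\le2^J$, draw a uniformly random profile with $m$ agents at each point of $S$ and the rest at $0$, independently of $f$. Let $D(S,m)$ be the expected norm of the outcome. Some agent is at $0$, so $D(S,m)\le\alpha\rho$. By (1), the expected norm does not decrease when the multiplicity of a point of $S$ is raised. A telescoping sum therefore gives $m\in\{1,2,4,\dots,2^{J-1}\}$ with
$$D(S,2m)-D(S,m)\le\delta:=2^{|X|}\alpha\rho/J\quad\text{for all }S\subseteq X.$$

Let $Q$ be uniform with multiplicity $m$ on $S$, and let $Q'$ be uniform with prescribed multiplicities in $[m,2m]$ on $S$. Suppose they are coupled, independently of $f$, so that $Q'$ arises from $Q$ by moving agents away from $0$. Then $\mathbb E\|f(Q')\|-\mathbb E\|f(Q)\|\le\delta$. By (1) and Cauchy–Schwarz,
$$\mathbb E\|f(Q')-f(Q)\|\le\varepsilon:=\sqrt{2\alpha\rho\delta}.\tag{4}$$

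*An approximate set rule.* Draw uniformly random disjoint groups $A_s$ ($s\in X$) and $A_*$, each of size $m$. Let $P_S$ place $A_s$ at $s$ for each $s\in S\setminus\{0\}$, and everyone else at $0$. For $x\in X\cup0$, let $P_{S,x}$ also move $A_*$ to $x$. Put $\tilde F(S):=f(P_S)$. This map satisfies (3) and the first two conditions of a set rule.

We claim that $\mathbb E\|f(P_{S,x})-\tilde F(S\cup x)\|\le2\varepsilon$. For $x=0$ the two profiles coincide. Otherwise, take $Q'=P_{S\cup x,x}$. Inequality (4) applies to $Q=P_{S\cup x}$. It also applies to $Q=P_{S,x}$ if $x\notin S$, while $P_{S,x}=Q'$ if $x\in S$. This proves the claim. By Lemma 3, the outcomes $f(P_{S,x})$ and $f(P_{S,x'})$ satisfy the inequality in (2) exactly.

*Passing to the limit.* Let $X$ increase to $\mathbb Q^d\setminus\{0\}$, choosing $J$ so that $\varepsilon\to0$. By (3), the laws of each $\tilde F(S)$ are tight. Along a diagonal subsequence, these countably many variables converge jointly in distribution to some $F$. For rational data, $F$ satisfies (2) almost surely because (2) is a closed condition. It satisfies (3) by Fatou's lemma.

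Adding (2) to its copy with $x,x'$ exchanged gives $\|F(S\cup x)-F(S\cup x')\|\le\|x-x'\|$. Hence $F$ extends by continuity to all finite sets, preserving every required property. ∎

**The structure of set rules.**

**Lemma 5.** *For every set rule $F$ there are an orthonormal basis $u_1,\dots,u_d$ and caps $a_i\in[0,\infty]$ such that*
$$F(S)=\sum_{i=1}^d\min\Big\{a_i,\ \max_{s\in S\cup0}\langle s,u_i\rangle\Big\}\,u_i .$$

*Proof.* Let $O(S):=\{F(S\cup x):x\in\mathbb R^d\}$. By (2), $F(S\cup x)$ is the projection of $x$ onto the closed convex hull of $O(S)$. Taking $x$ in this hull shows that $O(S)$ is itself closed and convex. Thus
$$F(S\cup x)=\Pi_{O(S)}x,\qquad F(S)=\Pi_{O(S)}0,\qquad z\in O(S)\iff F(S\cup z)=z.$$
Write $C:=O(\emptyset)\ni0$ and $U(x):=O(\{x\})$, so that $U(0)=C$.

*Step 1: $O(S\cup x)=O(S)\cap U(x)$.* If $F(S\cup x\cup z)=z$, then $z\in O(S\cup z)$, so $F(S\cup z)=z$. Hence $O(\cdot)$ is decreasing, which gives one inclusion. Conversely, let $z\in O(S)\cap U(x)$. Then $z\in O(S\cup z)\subseteq U(z)$ and $\Pi_{U(z)}x=F(\{x,z\})=z$. Hence $\Pi_{O(S\cup z)}x=z$, that is, $z\in O(S\cup x)$.

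*Step 2: a transitive relation.* For $x\in\mathbb R^d$ and $y\in C$, write $x\preceq y$ if $F(\{x,y\})=y$. With $K(y):=(U(y)-y)^*$, we have
$$x\preceq y\iff y\in U(x)\iff y-x\in K(y).$$
Let $x\preceq y\preceq z$ and $w=F(\{x,z\})$. Since $w=\Pi_{U(x)}z$ and $y\in U(x)$, we have $\langle z-w,y-w\rangle\le0$. Since $w\in U(z)$ and $z-y\in K(z)$, we have $\langle z-w,z-y\rangle\le0$. Adding gives $w=z$, so $x\preceq z$.

It follows that $y\preceq z$ implies $y-K(y)\subseteq z-K(z)$, and hence $K(y)\subseteq K(z)$. In particular, $K(0)\subseteq K(y)$ for all $y\in C$.

*Step 3: the relation comes from one cone.* Let $T$ be the closed convex cone generated by $C$, so that $K(0)=T^*$. For $y\in C$ and $t\in(0,1]$, the relation $0\preceq ty$ gives $y\in K(ty)$, and therefore $ty\in U(-y)$. Letting $t\to0$ gives $0\in U(-y)$, that is, $y\in K(0)$. Thus, for every $y\in C$,
$$T\subseteq T^*\subseteq K(y)\qquad\text{and}\qquad U(y)-y\subseteq K(y)^*\subseteq T.\tag{5}$$
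Consequently $U(y)=C\cap(y+T)$ for $y\in C$.

*Step 4: $O(S)=U(F(S))$.* Let $y=F(S)$ and $x\in y-K(y)$. By Step 1, $y\in O(S\cup x)\subseteq O(S)$, so $y$ is also the point of $O(S\cup x)$ nearest to $0$. Hence $\Pi_{O(S)}x=F(S\cup x)=y$. As this holds for all such $x$, we get $O(S)-y\subseteq K(y)^*\subseteq T$, and so $O(S)\subseteq U(y)$. The reverse inclusion follows from Step 1 and transitivity.

*Step 5: $T$ is an orthant.* If $C=\{0\}$, take all $a_i=0$. Otherwise, fix $y$ in the relative interior of $C$. For small $v\in\operatorname{span}C$, projecting each of $y,y+v$ onto the set $U(\cdot)$ of the other gives
$$F(\{y,y+v\})=y+\Pi_Tv=y+v+\Pi_T(-v).$$
Let $a,b$ be small nonzero vectors on distinct extreme rays of $T$, and let $v=a-b$. Then $y+a\in U(y)\cap U(y+v)$, so Steps 1 and 4 give $a-\Pi_Tv\in T$. By extremality, $\Pi_Tv$ is a multiple of $a$. Likewise, $\Pi_T(-v)$ is a multiple of $b$. Their difference is $a-b$, so $\Pi_Tv=a$. Since $\Pi_Tv\perp v-\Pi_Tv$, we obtain $a\perp b$.

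By (5), $T$ is pointed, so it is generated by its extreme rays. Hence it is generated by orthonormal vectors $u_1,\dots,u_k$. We use these as coordinates on $\operatorname{span}C$.

*Step 6: $C$ is a box.* Let $a_i:=\sup_{x\in C}x_i$, and take $y\in\operatorname{span}C$ with $0<y_i<a_i$ for all $i\le k$. Put $y':=F(\{y\})=\Pi_Cy$.

Finite subsets of $C$ have coordinate-wise upper bounds in $C$, because every $O(S)$ is nonempty. Hence some relative interior point $z$ of $C$ satisfies $z\ge y$. At relative interior points $z'$ we have $K(z')=T^*$, so $y\preceq z'$ is equivalent to $z'\ge y$. Thus $z\in U(y)$. The segment $(y',z]$ then lies in $U(y)$ and in the relative interior of $C$, so $y'\ge y$.

Now $\langle y-y',0-y'\rangle\le0$ and $y'_i\ge y_i>0$ force $y'=y$. Since $C$ is closed, it is the box $\{0\le x_i\le a_i\}$ in $\operatorname{span}C$.

Finally, for nonempty $S$, Steps 1 and 4 show that $F(S)$ is the least point of $\bigcap_{s\in S}U(\Pi_Cs)$. This is the coordinate-wise maximum of the points $\Pi_Cs$. Complete the basis and set $a_i=0$ for $i>k$. ∎

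**Proving Theorem 2.**

*Proof.* Suppose ratio $\alpha$ is attainable for arbitrarily large $n$, and take $F$ from Lemma 4. Let $e$ be an independent uniform unit vector, and let $N_r$ be a finite $r$-net of the unit sphere. Set
$$S_r:=\{2re\}\cup r(e+N_r).$$
The set $S_r\cup0$ lies on the sphere of radius $r$ about $re$. By (3), $\mathbb E\|F(S_r)/r-2e\|\le\alpha$.

Fix a realization of $F$, and order its basis so that exactly the first $k$ caps are positive. As $r\to0$, these caps stop binding, and
$$F(S_r)/r\to\sum_{i\le k}(1+\langle e,u_i\rangle)u_i.$$
The distance of this point from $2e$, averaged over $e$, is $\gamma_{d,k}\ge\gamma_d$. Fatou's lemma gives $\alpha\ge\gamma_d$. ∎

**Corollary 6.** *Let $d\ge2$ and $\alpha<2$. For all large $n$, no universally strategyproof mechanism whose output lies in the convex hull of the reports has ratio at most $\alpha$.*

*Proof.* The condition $\tilde F(\{x\})\in[0,x]$ survives both limits in Lemma 4. If $a_1>0$, it fails at $x=u_1-u_2$. Hence $k=0$ almost surely, and $\gamma_{d,0}=2$. ∎

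## 5 Matching upper bounds

> **Algorithm 1: Random $k$-Corner**
> 1. Draw a uniformly random orthonormal basis $u_1,\dots,u_d$.
> 2. Return $\sum_{i\le k}\big(\max_j\langle p_j,u_i\rangle\big)u_i+\sum_{i>k}\langle p_1,u_i\rangle u_i$.

For $k=0$ this is a dictatorship. For $k=d\le2$ it has the same output distribution as the line mechanism and the RRC mechanism of [2].

**Theorem 7.** *Algorithm 1 is universally strategyproof. For every $d$ there is $k$ such that its ratio is at most $\gamma_d$ for all $n$.*

We first identify the relevant values of $k$. The proof is in Appendix A.

**Lemma 8.** *We have $\gamma_1=\gamma_{1,1}=1$ and $\gamma_2=\gamma_{2,2}=\sqrt2\,\Psi(1/\sqrt2)>1.597$. Also $\gamma_3=\min\{\gamma_{3,2},\gamma_{3,3}\}$, where $\gamma_{3,3}=10/(3\sqrt3)$. For $d\ge4$, $\gamma_d=\gamma_{d,0}=2$.*

The two candidates in $\mathbb R^3$ are very close. Numerical quadrature gives $\gamma_{3,2}\approx1.92447$, against $\gamma_{3,3}\approx1.92450$. Our proofs do not use this comparison, since we show that both values are achievable.

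*Proof of Theorem 7.* For a fixed basis, a lie cannot bring any coordinate of the output closer to the agent's own. This gives universal strategyproofness.

Assume the minimum enclosing ball is the unit ball. Let $x$ be an agent's location, $p=p_1$, and $x_i=\langle x,u_i\rangle$. Each maximum lies in $[x_i,1]$, so her expected cost is at most
$$H(x,p):=\mathbb E\sqrt{\sum_{i\le k}(1-x_i)^2+\sum_{i>k}\langle x-p,u_i\rangle^2}.$$
This function is convex, so we may take $\|x\|=\|p\|=1$. Then $H(x,-x)=\gamma_{d,k}$, and it remains to show that $p=-x$ is the worst case. This is immediate for $k\in\{0,d\}$. By Lemma 8, only $(d,k)=(3,2)$ remains.

Let $X$ be the expression under the root, let $t=x_3$, and let $X_0=3+3t^2-2(x_1+x_2)$ be its value for $p=-x$. By concavity,
$$H(x,p)-H(x,-x)\le\tfrac12\,\mathbb E\big[(X-X_0)X_0^{-1/2}\big].$$
The difference $X-X_0$ depends only on $u_3$. Given $u_3$, the point $(x_1,x_2)$ is uniform on a circle of radius $\sqrt{1-t^2}$. So $\omega(t):=\mathbb E[X_0^{-1/2}\mid u_3]$ depends only on $t^2$, and Jensen's inequality gives
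$$6^{-1/2}\le\omega(t)\le\mathbb E[X_0^{-1}\mid u_3]^{1/2}=(1+26t^2+9t^4)^{-1/4}\le1.$$
Put $c=(1-\langle x,p\rangle)/2\in[0,1]$. Averaging $u_3$ over rotations about $x$ gives
$$\mathbb E[X-X_0\mid t]=4c^2t^2+2c(1-c)(1-t^2)-4t^2\le2c(1-c)(1-5t^2).$$
Finally, $|t|$ is uniform on $[0,1]$. Splitting at $1/\sqrt5$,
$$\mathbb E[(1-5t^2)\omega(t)]\le\frac2{3\sqrt5}-\frac1{\sqrt6}\Big(\frac23+\frac2{3\sqrt5}\Big)<0.\qquad∎$$

## 6 Beating the universal optimum in $\mathbb R^2$

**Theorem 9.** *For every $n$, there is a mechanism in $\mathbb R^2$ that is strategyproof in expectation and has ratio at most $1.595$.*

### 6.1 The Random Rotated Triangle mechanism

Let $\Delta$ be the equilateral triangle with vertices $v_0=(1,0)$ and $v_1,v_2=(-\frac12,\pm\frac{\sqrt3}2)$. For a finite measure $\mu$ of bounded support, define
$$V_\mu(x):=\int\Big\langle v_0-z,\ \frac{x-z}{\|x-z\|}\Big\rangle\,d\mu(z).$$
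Call $\mu$ *balanced* if:

- it is invariant under the symmetries of $\Delta$;
- it has no atoms except at the vertices and side midpoints;
- $V_\mu=0$ on the side opposite $v_0$, excluding that side's endpoints and midpoint.

Let $A(\mu)$ be the average of $\int\|x-z\|\,d\mu(z)$ over the incircle $\|x\|=\frac12$.

> **Algorithm 2: Random Rotated Triangle, with lottery $\mu$**
> 1. Rotate the reports by a uniformly random angle.
> 2. Compute $h_j=\max_i\langle p_i,-v_j\rangle$ for $j=0,1,2$.
> 3. Draw $Z\sim\mu$, and return $\frac23\sum_jh_j(Z-v_j)$, rotated back.

The map in the last step sends $\Delta$ to its smallest scaled translate containing the reports.

**Lemma 10.** *If $\mu$ is a balanced probability measure, then Algorithm 2 is strategyproof in expectation and has ratio at most $2A(\mu)$.*

*Proof.* Fix the rotation. An agent at $p$ has expected cost
$$\Phi(g):=\mathbb E\Big\|\tfrac23\sum_jg_j(Z-v_j)\Big\|,\qquad\text{where } g_j=h_j+\langle p,v_j\rangle.$$
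The function $\Phi$ is convex and positively homogeneous on $\mathbb R^3$. We claim that at every $g\ge0$ it has a subgradient whose $j$-th entry is zero whenever $g_j=0$.

This is clear at $g=0$. Otherwise, normalize so that $\sum_jg_j=\frac32$, and put $x=\frac23\sum_jg_jv_j\in\Delta$. Then $g_j=0$ exactly when $x$ lies on the side opposite $v_j$. Let $\eta(z)=(x-z)/\|x-z\|$ for $z\ne x$, and let $\eta(x)$ be any vector of norm at most $1$. The numbers $\frac23\int\langle v_j-z,\eta(z)\rangle\,d\mu(z)$ form a subgradient.

If $x$ is not a vertex or a midpoint, balance proves the claim. Otherwise, approach $x$ along a side containing it. The contribution of $z\ne x$ converges by dominated convergence, so we only need to reproduce the contribution of the atom at $x$. At a midpoint this contribution is $0$, and we take $\eta(x)=0$. At a vertex it is $\sqrt3/2$ per unit mass on each adjacent side, and $\eta(x)=-x/\sqrt3$ reproduces both. The claim follows.

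By convexity, $\Phi$ is therefore nondecreasing in each coordinate on $\mathbb R^3_{\ge0}$. The subgradient at the positive part $g^+$ also gives $\Phi(g)\ge\Phi(g^+)$ for every $g$. Let $\bar g$ be the vector obtained when the maxima $h_j$ are taken over the other agents only. Truth-telling produces $\bar g^+$, and any report produces some $g'\ge\bar g$. Hence $\Phi(g')\ge\Phi(g'^+)\ge\Phi(\bar g^+)$, which is strategyproofness.

If the reports lie in the unit ball, then $h_j\le1$. By monotonicity, the cost is at most its value at $h=(1,1,1)$, namely $\mathbb E\|2Z-p\|$. Averaged over rotations, this is a convex radial function of $p$. Its maximum on the unit ball is $2A(\mu)$. ∎

### 6.2 Constructing a balanced lottery

We combine three measures and normalize at the end. Write the points of the side opposite $v_0$ as $x=(-\frac12,\frac{\sqrt3}2\xi)$, and put
$$s:=\|x\|^2=\frac{1+3\xi^2}4\in\Big[\frac14,1\Big],\qquad B:=2s+1.$$
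Total mass $w$ spread equally over the vertices contributes the constant $w/\sqrt3$ to $V$. Total mass $4\sqrt3$ spread equally over the midpoints contributes $-\varphi(s)$, where
$$\varphi(s):=\frac{1+\xi}{\sqrt{1-\xi+\xi^2}}+\frac{1-\xi}{\sqrt{1+\xi+\xi^2}}.$$
The third measure must cancel the variation of $\varphi$. We obtain it from the next lemma.

**Lemma 11.** *Let $u\in C^2[0,1]$, $N:=4(su)'$ and $L:=N+2sN'$. Suppose $L$ is nonnegative and nonincreasing. Then there is an atomless rotation-invariant measure $\nu$ on the unit disc with $\int\|x-z\|\,d\nu(z)=G(\|x\|^2)$ for $\|x\|\le1$, where $G'=u$. Its mass $|\nu|$ and the value $G(1)$ are*
$$|\nu|=\frac1\pi\int_0^1\frac{N\,ds}{\sqrt{1-s}},\qquad G(1)=\frac\pi2|\nu|-\int_0^1u\Big(\frac1{\sqrt{1-s}}-1\Big)ds.\tag{6}$$

Extend $\varphi$ to $[0,\frac14]$ by its second-order Taylor polynomial at $\frac14$, and set
$$u:=6B^{-1/2}+\hat u,\qquad\hat u(s):=B^{-1/2}\int_s^1\frac{\varphi'(t)}{\sqrt{2t+1}}\,dt.$$
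Then $Bu'+u=-\varphi'$. The first term of $u$ corresponds to a multiple of $\sqrt{s+1/2}$, the distance to a point lifted above the center of $\Delta$.

**Claim 12.** *This $u$ satisfies the hypotheses of Lemma 11, and $\hat u(s)\ge-0.16(1-s)$ on $[0,1]$.*

Lemma 11 and Claim 12 are proved in Appendix B.

*Proof of Theorem 9.* Take $\nu$ from Lemma 11, and define
$$I_1=-\int_0^1\frac{s\hat u\,ds}{(1-s)^{3/2}},\qquad I_2=-\int_0^1\hat u\Big(\frac1{\sqrt{1-s}}-1\Big)ds,\qquad I_3=-\int_{1/4}^1\hat u\,ds.$$
Claim 12 gives $I_1\le0.16\cdot\frac43$, $I_2\le0.16\cdot\frac16$ and $I_3\le0.16\cdot\frac9{32}$.

The formulas (6) are linear in $u$. For $B^{-1/2}$ they give $G=\sqrt B-\frac13$ and mass
$$M_0=\tfrac2\pi\big(\sqrt2\arctan\sqrt2+\tfrac23\big)=1.284500\ldots$$
For $\hat u$, integration by parts gives mass $\frac2\pi I_1$. Therefore
$$|\nu|=6M_0+\tfrac2\pi I_1,\quad G(1)=6\sqrt3-2+I_1+I_2,\quad G(\tfrac14)=3\sqrt6-2+I_1+I_2+I_3.$$

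*Balance.* On the side, $V_\nu=G-2u\langle x-v_0,x\rangle=G-Bu$. Its derivative in $s$ is $-u-Bu'=\varphi'$. So $V_\nu-\varphi$ is constant, and evaluating at $s=1$, where $\varphi=2$, shows that it equals $-4+I_1+I_2$. Give the vertices total mass
$$w:=\sqrt3\,(4-I_1-I_2)>0.$$
The sum $\mu$ of the three measures is then balanced.

*Cost.* We have $A(\mu)=G(\frac14)+4\sqrt3\cdot\frac2\pi+w\Psi(\frac12)$ and $|\mu|=|\nu|+4\sqrt3+w$, where $\Psi(\frac12)=1.063544\ldots$. Let $\tau=0.7975$ and $\kappa=\sqrt3(\Psi(\frac12)-\tau)=0.46080\ldots$. Then
$$A(\mu)-\tau|\mu|=c_0+\Big(1-\kappa-\frac{2\tau}\pi\Big)I_1+(1-\kappa)I_2+I_3,$$
where
$$c_0=3\sqrt6-2-6\tau M_0+4\sqrt3\Big(\frac2\pi-\tau\Big)+4\kappa<-0.0692.$$
The coefficients of $I_1$ and $I_2$ lie in $(0,0.0316)$ and $(0,0.5393)$. So the last three terms sum to less than $0.0662$, and $A(\mu)<\tau|\mu|$. Lemma 10, applied to $\mu/|\mu|$, gives ratio at most $2\tau=1.595$. ∎

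## 7 Discussion

For universally strategyproof mechanisms and unbounded populations, the optimal ex-ante ratio is now known in every dimension. Our lower bound uses compactness and gives no explicit $n_0$. The rate of convergence in $n$ is open.

Under strategyproofness in expectation, the planar optimum lies between $1.09$ and $1.595$. We have not optimized our lottery, and finding the best balanced one is an infinite-dimensional linear program. It would also be interesting to know whether strategyproofness in expectation can beat $2$ in $\mathbb R^4$, where universal strategyproofness cannot.

## Appendix A: Proof of Lemma 8

Write $\gamma_{d,k}=\mathbb E\sqrt X$, where $X=k+4-2\sigma-3b$, $\sigma=\sum_{i\le k}e_i$ and $b=\sum_{i\le k}e_i^2$. Clearly $\gamma_{d,0}=2$.

For $k=d$, we are averaging the distance from a point of norm $\sqrt d$ to the unit sphere. This gives $1$, $\sqrt2\Psi(1/\sqrt2)$ and $10/(3\sqrt3)$ for $d=1,2,3$. Four terms of the series give $\gamma_{2,2}>1.597$, and Jensen's inequality gives $\gamma_{2,2}\le\sqrt3$.

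For $k=1$ we have $X=(1-e_1)(5+3e_1)$, and the integrals are elementary. With $\lambda=\ln(2+\sqrt3)/\sqrt3$,
$$\gamma_{2,1}=\frac{4+2\lambda}\pi>1.75,\qquad\gamma_{3,1}=\frac13+\frac{8\pi}{9\sqrt3}>1.94,\qquad\gamma_{4,1}=\frac{68-14\lambda}{9\pi}>2.02.$$
This settles $d\le3$ and $(d,k)=(4,1)$.

Now let $d\ge4$ and $k\ge1$. The variables $\sigma$ and $b$ are uncorrelated, so
$$m:=\mathbb EX=4+\frac{k(d-3)}d,\qquad\operatorname{Var}X=\frac{4k}d+\frac{18k(d-k)}{d^2(d+2)}.$$
Hölder's inequality gives $\gamma_{d,k}^2\ge m^3/(m^2+\operatorname{Var}X)$. This is at least $4$ whenever
$$m^2(d-3)\ge16+\frac{72(d-k)}{d(d+2)}.$$
For $d\ge5$, the left side is at least $32$ and the right side is below $27$. The inequality also holds for $d=4$ and $k\in\{3,4\}$.

For $(d,k)=(4,2)$, the variable $b$ is uniform on $[0,1]$. Given $b$, the variable $\sigma$ is symmetric with second moment $b$. The function $\frac12(\sqrt{1+t}+\sqrt{1-t})$ is concave in $t^2\in[0,1]$, so it is at least $1-(1-2^{-1/2})t^2$. Taking $t=2\sigma/(6-3b)$ gives
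$$\gamma_{4,2}\ge\int_0^1\Big(\sqrt{6-3b}-\frac{(4-2\sqrt2)\,b}{(6-3b)^{3/2}}\Big)db>2.111-0.078>2.\qquad∎$$

## Appendix B: Missing analysis from Section 6

### B.1 Proof of Lemma 11

Define $f(t):=\frac1\pi\int_0^1L(t^2(1-y^2))\,dy$ for $|t|\le1$, and $f(t):=0$ otherwise. This function is even, nonnegative and nonincreasing in $|t|$. So it is a nonnegative mixture of uniform densities on intervals $[-r,r]$ with $0<r\le1$.

Replace each interval by the uniform distribution on the sphere of radius $r$ in $\mathbb R^3$, projected to the plane. Let $\nu$ be the resulting mixture. By Archimedes' theorem, every one-dimensional marginal of $\nu$ has density $f$.

Let $W(x)=\int\|x-z\|\,d\nu(z)$. We use the identity $\|x\|=\frac14\int_0^{2\pi}|\langle x,(\cos\theta,\sin\theta)\rangle|\,d\theta$, and the fact that $\int|t-t'|f(t')\,dt'$ has second derivative $2f(t)$. For $\|x\|<1$ they give
$$\nabla^2W(x)=2\int_0^{\pi/2}f(\|x\|\cos\theta)\,d\theta,\qquad W(0)=\pi\int_0^1tf(t)\,dt,\qquad|\nu|=2\int_0^1f(t)\,dt,$$
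where $\nabla^2$ is the Laplacian. We claim that the three right-hand sides equal, respectively,
$$N(\|x\|^2),\qquad\int_0^1\frac{N/2-u}{\sqrt{1-s}}\,ds,\qquad\frac1\pi\int_0^1\frac{N\,ds}{\sqrt{1-s}}.$$

These identities are linear in $u$ and continuous in the $C^2$ norm. It therefore suffices to check $u=s^j/(4j+4)$, for which $N=s^j$. With $\beta=\binom{2j}j4^{-j}$, Wallis' integrals give $f(t)=t^{2j}/(\pi\beta)$. Both sides of the three identities are then
$$\|x\|^{2j},\qquad\frac1{(2j+2)\beta},\qquad\frac2{\pi(2j+1)\beta}.$$

If $G'=u$, the Laplacian of $G(\|x\|^2)$ is also $N(\|x\|^2)$. A radial harmonic function on the disc is constant, so $W(x)=G(\|x\|^2)$ once we set $G(0)=W(0)$. This gives (6). ∎

### B.2 Proof of Claim 12

**Derivatives of $\varphi$.** On $[\frac14,1]$, substitute $\zeta=1+2\xi^2+2\sqrt{1+\xi^2+\xi^4}\in[3,3+2\sqrt3]$, and write $\Omega=\zeta^2+3$. Then
$$s=\frac{3\zeta^2-2\zeta-9}{16\zeta},\qquad\frac d{ds}=\frac{16\zeta^2}{3\Omega}\frac d{d\zeta},\qquad\varphi=\frac{6(\zeta-1)\sqrt{\zeta+1}}\Omega.$$
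Differentiating with respect to $s$ gives
$$\varphi'=-\frac{16\zeta^2(\zeta+3)(\zeta^2-4\zeta-1)}{(\zeta+1)^{1/2}\Omega^3},\quad\varphi''=-\frac{128\,\zeta^3Q_6}{3(\zeta+1)^{3/2}\Omega^5},\quad\varphi'''=\frac{1024\,\zeta^4Q_9}{3(\zeta+1)^{5/2}\Omega^7},$$
where
$$Q_6=\zeta^4(122+3\zeta-3\zeta^2)+(114\zeta^3-195\zeta^2-261\zeta-36),$$
$$Q_9=-5\zeta^9+5\zeta^8+415\zeta^7+677\zeta^6-1931\zeta^5-4689\zeta^4-1251\zeta^3+3087\zeta^2+2196\zeta+216.$$
Both summands of $Q_6$ are positive on our range, so $\varphi''<0$. We also read off $\varphi''(\frac14)=-\frac{31}6$ and $\varphi'(\frac12)>0>\varphi'(1)$.

Next, $B\varphi'''+(16s-1)\varphi''$ has the sign of
$$\zeta(\zeta^2+2\zeta-3)Q_9-(\zeta^2-\zeta-3)(\zeta+1)\Omega^2Q_6.$$
In powers of $\zeta-3$, starting from the constant term, this polynomial has coefficients
$$2115072,\ 9828864,\ 15697152,\ 11722176,\ 4031424,\ 442656,\ 236280,$$
$$400016,\ 240920,\ 77067,\ 14732,\ 1697,\ 109,\ 3.$$
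All are positive. This gives the first inequality below, and integrating it gives the second:
$$B\varphi'''\ge(16s-1)|\varphi''|,\qquad|\varphi''|\le\tfrac{31}6\,e^{2-8s}(2B/3)^{9/2}\qquad\text{on }[\tfrac14,1].\tag{7}$$

**The bound on $\hat u$.** By (7), $\varphi'$ is convex. Its tangent at $\zeta=6$, where $s=\frac{29}{32}$, gives $\varphi'(s)\ge-0.077-0.318s$. This is at least $-0.48s$ for $s\ge\frac12$. For $s\le\frac12$ we have $\varphi'>0$. Hence $\varphi'(s)\ge-0.48s$ on $[0,1]$. Since $\int_s^1t(2t+1)^{-1/2}dt=(1-s)\sqrt B/3$, we get $\hat u\ge-0.16(1-s)$.

**The hypotheses of Lemma 11.** The extended $\varphi$ is $C^2$ and piecewise smooth. So $u$ is $C^2$, and $L=4(u+5su'+2s^2u'')$ is continuous and piecewise smooth. Using $Bu'+u=-\varphi'$ and its derivatives, we find
$$L(1)=-4\varphi'(1)-\tfrac83\varphi''(1)>0,\qquad L'=4(6-3s)B^{-7/2}(\Lambda-q),$$
where
$$q:=\sqrt B\,(u+\varphi'),\qquad\Lambda:=\frac{B^{3/2}}{6-3s}\Big((8s^2+9s)|\varphi''|-2s^2B\varphi'''\Big).$$
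It remains to show $\Lambda\le q$. The function $q$ is decreasing, since $q'=\sqrt B\varphi''$. The bounds on $\varphi'$ give
$$q(\tfrac12)\ge6-0.18/\sqrt2>5.8,\qquad q(1)\ge6-0.48\sqrt3>5.$$
So it suffices to prove $\Lambda<5.8$ on $[0,\frac12]$ and $\Lambda<5$ on $[\frac12,1]$.

On $[0,\frac14)$ we have $|\varphi''|=\frac{31}6$ and $\varphi'''=0$. There $\Lambda$ increases to a limit below $5$. On $(\frac14,1]$, (7) gives $\Lambda\le0$ wherever $9+10s-32s^2\le0$. Elsewhere it gives
$$\Lambda\le\Lambda_1:=\frac{31}6\Big(\frac23\Big)^{9/2}e^{2-8s}\,\frac{B^6s\,(9+10s-32s^2)}{6-3s}.$$
The function $\Lambda_1$ is log-concave where it is positive, since $s/(2-s)$ and the remaining factors are. At $s=\frac25$, its value is below $5.61$ and its logarithmic derivative lies in $(-0.19,0)$. Hence $\Lambda_1<5.61\,e^{0.19\cdot0.15}<5.8$ for $s\ge\frac14$. For $s\ge\frac12$, we get $\Lambda_1\le\Lambda_1(\frac12)<4.82$. ∎
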